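# Short Proofs of the Duality Theorems for Regular Paths in Skew-Symmetric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Karzanov proved that a finite skew-symmetric graph contains either a regular path between two given symmetric nodes or a barrier, but not both. We give a short, self-contained proof that never modifies the graph. We also give a short proof of their linear programming duality theorem for shortest regular paths, for symmetric lengths with no negative regular cycle. This second proof relies only on elementary polyhedral theory. Their algorithms and time bounds are not treated.

## 1. Introduction

Let $G=(V,E)$ be a finite digraph, possibly with loops and parallel arcs. It is *skew-symmetric* if its nodes are split into pairs $\{v,v'\}$ and its arcs into pairs $\{e,e'\}$ so that $e'$ goes from $v'$ to $u'$ whenever $e$ goes from $u$ to $v$. The members of a pair are called *mates*. For a set $X$ we write $X'$ for the set of mates of its elements, and we call $X$ *symmetric* if $X=X'$. A path is *regular*, or an *r-path*, if no two of its arcs are mates.

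Fix a node $s$. Goldberg and Karzanov [4] proved two duality theorems for r-paths from $s$ to $s'$. The *barrier theorem* [4, Theorem 2.2] says that such a path exists exactly when $G$ has no barrier. It is a basic tool in the theory of skew-symmetric flows [5], which goes back to Tutte [13], and it continues to be used in work on matching algorithms [8]. The second theorem [4, Theorems 3.3 and 4.1] concerns symmetric arc lengths with no negative regular cycle. It expresses the length of a shortest r-path as the optimum of a linear program. Our main purpose is to simplify the proof of the barrier theorem, and we then do the same for the second theorem.

The proof of the barrier theorem in [4] starts from the set of nodes that r-paths from $s$ can reach. It deletes a pair of arcs, applies induction, and compares the two graphs in three cases, one of which needs a further inductive call on an auxiliary graph. Another approach grows a search tree and shrinks blossoms in the manner of Edmonds [3]. This is done in the algorithm of [4] and, for alternating trails, in [2]. One can also reduce the statement to Tutte's matching theorem. That theorem has short proofs (see [11]), but a Tutte set of an auxiliary graph must then be converted into a barrier [4, Section 5].

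We start instead from a *maximal set $A\ni s$ with no r-path from $A$ to $A'$*. Maximality supplies a useful path out of every node outside $A\cup A'$. A single extension step with these paths then shows that the components of $G-(A\cup A')$ entered from $A$ complete $A$ to a barrier. The proof needs no auxiliary graph, search tree, shrinking or matching theory.

Section 2 proves the barrier theorem. Section 3, which is independent of it, treats shortest r-paths. Section 4 identifies the earlier ideas on which the two proofs draw.

Throughout, paths are directed, may have no arcs, and may repeat nodes and arcs unless they are called *simple*. Every r-path contains a simple r-path with the same ends. Cycles are directed and simple, and a regular cycle is an *r-cycle*. If $P$ goes from $u$ to $v$, the mates of its arcs in reverse order form a path $P'$ from $v'$ to $u'$. We use repeatedly that *a concatenation $PQ$ of two r-paths is regular if $Q$ shares no arc with $P'$*. The node set of $P$ is $V(P)$, and $\langle X\rangle$ is the subgraph induced by $X$.

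## 2. The R-Reachability Problem

### 2.1. Barriers

Given node sets $A,X_1,\dots,X_k$, put $M=V-(A\cup A'\cup X_1\cup\dots\cup X_k)$. Following [4], we call $(A;X_1,\dots,X_k)$ a *barrier* if it has the properties below.

- **(B1)** The sets $A,X_1,\dots,X_k$ are pairwise disjoint.
- **(B2)** $s\in A$.
- **(B3)** $A\cap A'=\emptyset$.
- **(B4)** Each $X_i$ is symmetric.
- **(B5)** For each $i$, exactly one arc $a_i$ goes from $A$ to $X_i$.
- **(B6)** There is no arc between $X_i$ and $X_j$ for $i\ne j$.
- **(B7)** There is no arc between any $X_i$ and $M$.
- **(B8)** No arc goes from $A$ to $A'\cup M$.

By symmetry, $a_i'$ is the only arc from $X_i$ to $A'$.

### 2.2. Maximal Safe Sets

Call $A\subseteq V$ *safe* if $s\in A$ and no r-path goes from $A$ to $A'$. In particular, $A\cap A'=\emptyset$ and no arc goes from $A$ to $A'$. In the next two lemmas, $A$ is an inclusion-wise maximal safe set and $W=V-(A\cup A')$.

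**Lemma 2.1.** *Every $x\in W$ is the first node of an r-path that ends in $A'\cup\{x'\}$ and has all its other nodes in $W$.*

*Proof.* The set $B=A\cup\{x\}$ is not safe. Take an r-path from $B$ to $B'$ with fewest arcs. Its inner nodes lie outside $B\cup B'$. Since $A$ is safe, the path starts at $x$ or ends at $x'$. So either the path or its mate is as required. ∎

**Lemma 2.2.** *Let $a$ be an arc from $A$ to $W$, and let $X$ be the node set of the weakly connected component of $\langle W\rangle$ that $a$ enters. Then $X$ is symmetric, and every node of $X$ is reached by an r-path that begins with $a$ and then stays in $X$.*

*Proof.* Call $Y\subseteq W$ *good* if it has the two properties claimed for $X$. The empty set is good, and every good set lies in $X$. Let $Y$ be a maximal good set, and suppose that $Y\neq X$.

There is an r-path $P$ that begins with $a$, has its inner nodes in $Y$, and ends at a node $x\in W-Y$. If $Y=\emptyset$, take $P=a$. Otherwise some arc joins $Y$ and $W-Y$. Passing to its mate if necessary, we may assume that it goes from $y\in Y$ to $x\in W-Y$. Append it to the path to $y$ given by the goodness of $Y$. The result is regular because the path to $y$ avoids $x'$.

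Follow the path of Lemma 2.1 from $x$ to its first node $q$ in $Y\cup A'\cup\{x'\}$, and call this part $Q$. Then

$$\text{every arc of } Q \text{ has its tail in } W-(Y\cup\{x'\}). \tag{2.1}$$

The arcs of $P'$ have their tails in $Y\cup\{x'\}$, so $PQ$ is regular by (2.1). Since $A$ is safe, $q\notin A'$. Hence $Q$ and $Q'$ lie in $W$, and $Q'$ starts at $q'\in Y\cup\{x\}$.

If $q'=x$, put $R=P$. Otherwise let $R$ be the path to $q'$ given by the goodness of $Y$. The arcs of $R$ have their tails in $A\cup Y$. By (2.1), $R$ shares no arc with $Q$, so $RQ'$ is regular.

The initial parts of $PQ$ and $RQ'$ now show that $Y\cup V(Q)\cup V(Q')$ is good. This set contains $x$, contrary to the maximality of $Y$. ∎

**Theorem 2.3 (barrier theorem).** *A finite skew-symmetric graph has an r-path from $s$ to $s'$ if and only if it has no barrier.*

*Proof.* Suppose that there is a barrier, and consider any path from $s$ to $s'$. By (B5) and (B8), it leaves $A$ for the last time along some $a_i$. Since $s'\notin X_i$, it then leaves $X_i$, and by (B6) and (B7) it does so along an arc into $A'$. That arc is $a_i'$, so the path is not regular.

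Conversely, suppose that no r-path goes from $s$ to $s'$. Then $\{s\}$ is safe, so there is a maximal safe set $A$. Let $X_1,\dots,X_k$ be the node sets of those weakly connected components of $\langle W\rangle$ that are entered by an arc from $A$. Properties (B1)–(B3) and (B6)–(B8) hold by construction, and (B4) holds by Lemma 2.2.

For (B5), suppose that two different arcs $a$ and $b$ go from $A$ to $X_i$, and let $y$ be the head of $b$. Lemma 2.2 gives an r-path to $y'$ that begins with $a$ and then stays in $X_i$. It does not contain $b$, so appending $b'$ gives an r-path from $A$ to $A'$. This is impossible, as $A$ is safe. ∎

### 2.3. The Canonical Barrier

The proof in [4] produces one particular barrier [4, Lemma 2.1]. It can be recovered from ours by discarding the unreachable part.

**Corollary 2.4.** *Let $Z$ be the set of nodes reached from $s$ by r-paths, and suppose that $s'\notin Z$. Then $Z-Z'$, together with the node sets of the weakly connected components of $\langle Z\cap Z'\rangle$, is a barrier.*

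*Proof.* Take the barrier just constructed. We claim that $Z$ is the set of nodes reached from $s$ by ordinary paths avoiding $A'$. Every r-path from $s$ avoids $A'$, since $A$ is safe. Conversely, a simple path from $s$ that avoids $A'$ stays in $A\cup X_1\cup\dots\cup X_k$, and it enters each $X_i$ at most once, along $a_i$. By Lemma 2.2, its part in $X_i$ can be replaced by an r-path in $X_i$ with the same ends. Each remaining arc has an end in $A$, so its mate has an end in $A'$ and is not used. The new path is therefore regular.

It follows that $Z$ consists of $A_0=A\cap Z$ and those $X_i$ for which $a_i$ has its tail in $A_0$. Thus $Z-Z'=A_0$, and these $X_i$ are the components of $\langle Z\cap Z'\rangle$. Properties (B1)–(B6) are inherited. An arc leaving $Z$ must end in $A'$, so it is $a_i'$ for one of these $X_i$, and it ends in $A_0'$. This and symmetry give (B7) and (B8). ∎

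## 3. Shortest R-Paths under Arbitrary Lengths

Let $\ell:E\to\mathbb R$ be *symmetric*, that is, $\ell(e)=\ell(e')$ for all $e$. The pair $(G,\ell)$ is *r-conservative* if every r-cycle has nonnegative length. In that case removing a cycle never lengthens an r-path, so it suffices to minimize over simple r-paths. We write $\chi_P$ for the incidence vector of the arc set of a simple path or cycle $P$.

### 3.1. Linear Programming Formulation

Let $\mathrm{in}(X)$ and $\mathrm{out}(X)$ be the sets of arcs entering and leaving $X$. A *fragment* is a pair $\tau=(X,e)$ with $X\subseteq V$ symmetric and $e\in\mathrm{in}(X)$. Its function $\chi_\tau$ equals $1$ on $e$ and $e'$, equals $-1$ on the other arcs of $\mathrm{in}(X)\cup\mathrm{out}(X)$, and vanishes elsewhere. This function is symmetric, and the fragment $(V-X,e')$ has the same function.

The linear program of [4] has a variable $\pi(v)$ for each node and a variable $\xi_\tau$ for each fragment:

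$$
\begin{aligned}
\text{maximize }\ &\pi(s')\quad\text{subject to}\quad \xi\ge 0,\quad \pi(s)=0,\\
&\pi(y)-\pi(x)-\sum_\tau \xi_\tau\chi_\tau(a)\le \ell(a)\quad\text{for every arc } a=(x,y).
\end{aligned}\tag{3.1}
$$

**Theorem 3.1.** *Let $G$ be a finite skew-symmetric graph and $\ell$ a symmetric real length function.*

(i) *$(G,\ell)$ is r-conservative if and only if (3.1) is feasible.*

(ii) *Let $(G,\ell)$ be r-conservative. If there is an r-path from $s$ to $s'$, then the maximum in (3.1) equals the minimum length of such a path. If there is none, then (3.1) is unbounded.*

In [4] this is proved by constructing and analyzing primal-dual algorithms. We derive it from one decomposition lemma.

### 3.2. Decomposition into R-Cycles

A *circulation* is a function $f:E\to\mathbb R_+$ whose inflow equals its outflow at every node. Call it *admissible* if it is symmetric and $\chi_\tau\cdot f\le0$ for every fragment $\tau=(X,e)$. For symmetric $f$, this inequality reads

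$$2f(e)\le f(\mathrm{in}(X)). \tag{3.2}$$

Call the fragment *proper* if both $\langle X\rangle$ and $\langle V-X\rangle$ contain an arc.

If a fragment is not proper, then every symmetric circulation satisfies its inequality. Indeed, passing to $(V-X,e')$ if necessary, assume that $\langle X\rangle$ has no arc, and let $w$ be the head of $e$. The inflow at $w$ is at least $f(e)$. So is the inflow at $w'$, which equals the outflow at $w$. Both are counted in $f(\mathrm{in}(X))$.

**Lemma 3.2.** *Every admissible circulation is a nonnegative combination of vectors $\chi_C+\chi_{C'}$, where $C$ ranges over the r-cycles.*

*Proof.* We use induction on $|E|$. The admissible circulations form a pointed polyhedral cone, so it is enough to treat a nonzero $f$ on an extreme ray. If $f$ vanishes on some arc, delete that arc and its mate and apply induction. Assume therefore that $f>0$ on $E$.

*Case 1. Inequality (3.2) is strict for every proper fragment.* Since $f\neq0$, the graph has a cycle. Let $C$ be one with fewest arcs, and put $h=\chi_C+\chi_{C'}$. For small $\varepsilon>0$, both $f+\varepsilon h$ and $f-\varepsilon h$ are admissible. Since $f$ is extreme, it is a positive multiple of $h$. In particular, every arc lies on $C$ or $C'$. It remains to show that $C$ is regular.

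Suppose that $C=ePe'Q$, where $e=(v,w)$, the path $P$ goes from $w$ to $w'$, and $Q$ goes from $v'$ to $v$. Then $ePe'Q'$ is also a closed path. It has as many arcs as $C$, so by the choice of $C$ it is a simple cycle. Thus $P$ is node-disjoint from both $Q$ and $Q'$, and by symmetry so is $P'$. Hence $e$ is the only arc entering $X=V(P)\cup V(P')$, which contradicts (3.2).

*Case 2. Equality holds in (3.2) for a proper fragment $(X,e)$.* Put $F=\mathrm{out}(X)-\{e'\}$. Form $G_1$ by deleting the arcs of $\langle X\rangle$ and replacing $X$ by a new pair of mates $x,x'$, attached as follows:

- $e$ enters $x$, and the arcs of $F$ leave $x$;
- the arcs of $F'$ enter $x'$, and $e'$ leaves $x'$.

The assumed equality says that $f(e)=f(F)$, so $f$ restricts to a symmetric circulation in $G_1$. The restriction is admissible, because every symmetric set in $G_1$ has the same entering arcs as the corresponding symmetric set in $G$. Form $G_2$ in the same way from $(V-X,e')$. Both graphs have fewer arcs than $G$, so by induction both restrictions of $f$ decompose.

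In $G_1$, a cycle through $x$ uses $e$ and a cycle through $x'$ uses $e'$. So an r-cycle meets at most one of the new nodes, and the same holds in $G_2$. After replacing cycles by their mates where necessary, the cycles of the two decompositions that meet new nodes have the forms

$$e\,g\,P\ \text{ in } G_1,\qquad e\,Q\,g\ \text{ in } G_2,$$

where $g\in F$, $P$ is a path in $\langle V-X\rangle$, and $Q$ is a path in $\langle X\rangle$. In each decomposition, the coefficients of the cycles with a given $g$ sum to $f(g)$.

For every pair $egP$ and $eQg$ with the same $g$ and with coefficients $\lambda$ and $\mu$, take the r-cycle $eQgP$ of $G$ with coefficient $\lambda\mu/f(g)$. Also keep, with their coefficients, all cycles that avoid the new nodes. The resulting combination agrees with the first decomposition on the arcs of $G_1$ and with the second on the arcs of $G_2$. Hence it equals $f$. ∎

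### 3.3. Proof of Theorem 3.1

Let $P$ be an r-cycle or a simple r-path from $s$ to $s'$, and let $\tau=(X,e)$ be a fragment. Since $X$ contains both or neither of $s$ and $s'$, an even number of arcs of $P$ cross between $X$ and $V-X$. At most one of them is $e$ or $e'$, so $\chi_\tau\cdot\chi_P\le0$. Given a feasible solution of (3.1), sum its arc constraints along $P$. This yields $\ell(P)\ge0$ for a cycle and $\ell(P)\ge\pi(s')$ for a path.

(i) We have just seen that feasibility implies r-conservativeness. Suppose that (3.1) is infeasible. It remains infeasible without the condition $\pi(s)=0$, since a constant may be added to $\pi$. By Farkas' lemma, there is a circulation $f$ with $\ell\cdot f<0$ and $\chi_\tau\cdot f\le0$ for all $\tau$. Since $\ell$ and all $\chi_\tau$ are symmetric, we may replace $f(e)$ by $f(e)+f(e')$ for every $e$. Then $f$ is admissible, and Lemma 3.2 gives an r-cycle of negative length.

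(ii) Let $L$ be any real number such that every r-path from $s$ to $s'$ has length at least $L$. Add two arcs from $s'$ to $s$, mates of each other, of length $-L$. The enlarged graph is still r-conservative, so by (i) its program is feasible. The new arcs neither enter nor leave any symmetric set. Hence the fragments are unchanged, and every $\chi_\tau$ vanishes on the new arcs. The constraints for the enlarged graph are therefore those of (3.1) together with $\pi(s')\ge L$.

If there is an r-path from $s$ to $s'$, take $L$ to be the minimum length of such a path. Otherwise $L$ may be arbitrarily large. ∎

## 4. Relationship to Matching Theory

Section 2 adapts two ideas from matching theory. Choosing a maximal set to force structure on the remaining components is familiar from proofs of Tutte's theorem such as Anderson's [1], where the set is defined by counting odd components. The growth of $Y$ in Lemma 2.2 is an ear argument, as in Lovász's construction of factor-critical graphs [9]. Its closest relative is Kita's work on ears in bidirected graphs [6, 7]; see in particular [7, Lemma 3.1]. The nonempty good sets are essentially the buds of [4].

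What we add is the use of a maximal safe set. In a search from $s$, a bud hangs on a stem that may run through other buds, and the proof must control how these paths meet. A safe set is not required to be reachable from $s$, and all its nodes act as sources. Each stem is then a single arc, and Lemma 2.1 supplies every ear that is needed.

Lemma 3.2 is the skew-symmetric counterpart of a theorem of Bhattacharya, Peled and Srinivasan [2] on the cone of closed alternating trails, which builds on Seymour's theorem on sums of circuits [12]. The proof in [2] depends on a reachability theorem established there by blossom forests. We follow instead the extreme-point and tight-cut method of Schrijver's proof of the matching polytope theorem [10], with the trimming operation of [4] in place of contraction. The shortest-cycle argument in Case 1 is what makes a reachability theorem unnecessary.

## 5. Concluding Remarks

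Theorem 2.3 and Corollary 2.4 give Theorem 2.2 and Lemma 2.1 of [4] in full. Theorem 3.1 gives Theorem 4.1 of [4] and, for $\ell\ge0$, Theorem 3.3 of [4].

Our arguments are existence proofs. For computing r-paths and barriers efficiently, and for obtaining optimal solutions of (3.1) that are nested or, when $\ell$ is integral, half-integral, we refer to the algorithms of [4].
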